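# Two Environments Recover the Invariant-Feature Subspace When Spurious Features Depend on Invariant Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant-feature Subspace Recovery (ISR; Wang et al., 2023) finds the invariant features of a linear Gaussian model from two environments when the spurious features are independent of them given the label. In the regression model of that paper, the $d_s$ spurious features are instead noise-free functions of the $d_c$ invariant ones, and the guarantee requires $d_s+1$ environments. We ask what happens when spurious features have both the dependence of the second model and the noise of the first. Matching feature distributions across environments then needs at least $1+d_s/(d_c+k)$ environments for $k$ classes. Nevertheless, we prove that **two environments suffice** for almost all parameters, and we determine the exceptions exactly. Without noise the same statement is false.

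Our algorithm, **ISR-Reflect**, is optimal on every instance and for any number of environments. The minimum-norm solution of one linear system gives exactly the features that are invariant in every model consistent with the data. With finite samples, a semidefinite version is within a polynomial factor of the best sample size for each instance.

## 1. Introduction

Domain generalization seeks predictors that remain accurate in environments absent from training. A common strategy is to keep only features whose relation to the label is stable (Arjovsky et al., 2019). Such methods are compared by their *environment complexity*, the number of training environments they need when each supplies unlimited data. In the Gaussian model of Rosenfeld et al. (2021), Invariant Risk Minimization (IRM) needs $d_s+1$. Wang et al. (2023) reduce this to two with ISR-Cov, which takes the kernel of a difference of covariances.

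That kernel contains the invariant features only if their covariance with the spurious features is the same in both environments. The regression model of Wang et al. violates this, since it lets invariant features drive spurious ones through an environment-specific matrix. For that model they return to first moments and $d_s+1$ environments. This suggests a question:

> *Can two environments still suffice when the spurious features are noisy functions of the invariant ones?*

| Spurious features | Method | # Environments | Source |
|---|---|---|---|
| Noise, no dependence | ISR-Cov | $2$, if noise levels differ | Wang et al. |
| Dependence, no noise | ISR-Regression | $d_s+1$ | Wang et al. |
| Dependence, no noise | Any | $\ge 1+d_s/(d_c+k)$ | Prop. 1 |
| Both | Distribution matching | $\ge 1+d_s/(d_c+k)$ | Prop. 1 |
| Both | ISR-Reflect, covariances only | $3$ | Cor. 5 |
| Both | **ISR-Reflect** | **2** | Cor. 5 |

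*Table 1: Environment complexity for almost all parameters.*

In this work we answer the question affirmatively. The dependence forces the generalized eigenvalues of two covariance matrices into pairs with a common product. Each pair spans a plane containing one invariant and one spurious direction, and a single shift of the mean tells them apart in all planes at once.

We then solve the problem for all parameter values. The consistent models may be exponentially many or form a continuum, but their intersection and their sum can be computed by least squares (Theorem 3). A robust form of the same algebra shows that the model has at most a polynomial gap between statistical and computational sample complexity (Theorem 6).

## 2. Related Work

**Environment Complexity.** Wang et al. (2023) also obtain $\lceil d_s/k\rceil+1$ environments from the means of $k$ classes. Chen et al. (2022) obtain $O(\log d_s)$ by iterative moment matching, with conditionally independent blocks. Gu et al. (2026) recover invariant factors under block-uncorrelatedness. Zhou et al. (2026) let the response drive the spurious features, and their sufficient condition needs $d_s+1$ environments. They and Gu et al. (2025) also prove hardness results for other invariance problems.

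**Stationary Subspace Analysis.** This method seeks a projection whose first two moments are constant across epochs (von Bünau et al., 2009). With otherwise unrestricted moments, Király and Larsen (2013) determine the generic identifiability threshold over $\mathbb C$, which is of order $d_s/d_c$. Proposition 1 is a simple real counterpart of their count. We get below this threshold by using the form of the noise.

**Causal Representation Learning.** Existing results recover individual latent variables from one intervention per variable (Squires et al., 2023), from changing edge weights (Liu et al., 2022), or from logarithmically many multi-node interventions (Lee et al., 2026). Acartürk et al. (2026) recover an intervened block under nonlinear mixing, with at least as many environments as it has dimensions. We recover an unintervened block under linear mixing from a single intervention.

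**Borrowed Ideas.** Invariance of residual variances has been used to orient edges among *observed* variables (Wang et al., 2018; Ghoshal et al., 2019). Reporting the intersection of all consistent answers is the principle of Peters et al. (2016). The condition in Theorem 4 has the form of the controllability test of Hautus (1969). Lemma 7(b) is a commutator estimate of the type in Kittaneh (1985), and the thresholding in Lemma 8 is in the spirit of Trevisan (2012).

## 3. Problem Setup

**Notation.** We write $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The *reflection* of a subspace is $2P-I$, where $P$ is its orthogonal projector. The letter $c$ denotes absolute constants.

### 3.1 Data Model

Let $d_c,d_s\ge1$ and $d=d_c+d_s$. In environment $e\in[E]$ and class $y\in[k]$,

$$
z_c\sim\mathcal N(\mu_y,\sigma_c^2I_{d_c}),\qquad z_e=W_ez_c+b_{ye}+\sigma_e\xi,\qquad x=Az_c+Bz_e. \tag{1}
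$$

Here $\xi\sim\mathcal N(0,I_{d_s})$ is independent of $z_c$, the matrix $R=[A,B]$ is invertible, and $\sigma_c,\sigma_e>0$ unless stated otherwise. Class probabilities do not depend on $e$. Noise covariances $\sigma_e^2\Lambda$ with a common unknown $\Lambda\succ0$ are included, since $\Lambda$ can be absorbed into $B$.

Setting $W_e=0$ gives the classification models of Wang et al. Setting $k=1$ and $\sigma_e=0$ gives the inputs of their regression model. As in ISR-Regression, a continuous response is not used to find the subspace, and our identifiability statements for $k=1$ concern the inputs.

The *invariant-feature subspace* is $\mathcal V=\{v:v^\top B=0\}$. It consists of the linear features that depend only on $z_c$.

### 3.2 Admissible Subspaces

Let $\bar x_{ye}$ and $\Sigma_e$ be the mean and covariance of $x$ given $(y,e)$. For $e\ge2$, put

$$
K_e=\Sigma_1^{-1/2}\Sigma_e\Sigma_1^{-1/2},\qquad \delta_{ye}=\Sigma_1^{-1/2}(\bar x_{ye}-\bar x_{y1}).
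$$

Let $D$ have the $\delta_{ye}$ as columns, and let $C=\Sigma_1^{1/2}\mathcal V$. The matrix $\Sigma_1^{-1/2}[\sigma_c(A+BW_1),\ \sigma_1B]$ is orthogonal, and its first $d_c$ columns span $C$. In this basis,

$$
K_e=\begin{pmatrix}I&N_e^\top\\ N_e&N_eN_e^\top+t_eI\end{pmatrix},\qquad \delta_{ye}=\begin{pmatrix}0\\u_{ye}\end{pmatrix}, \tag{2}
$$

where

$$
N_e=\frac{\sigma_c}{\sigma_1}(W_e-W_1),\qquad t_e=\frac{\sigma_e^2}{\sigma_1^2},\qquad u_{ye}=\frac{(W_e-W_1)\mu_y+b_{ye}-b_{y1}}{\sigma_1}.
$$

A subspace $C'$, of any dimension from $0$ to $d$, is *admissible* if some model (1) has the same distributions of $x$ given $(y,e)$ and has invariant-feature subspace $\Sigma_1^{-1/2}C'$.

Equivalently, (2) holds in an orthonormal basis adapted to $C'\oplus C'^\perp$, for some $N_e'$, $u'_{ye}$ and $t'_e>0$. Given such a basis $O$, take $R=\Sigma_1^{1/2}O$, $\sigma_c=\sigma_1=1$, $\sigma_e^2=t_e'$, $W_1=0$ and $W_e=N_e'$, and fit the means with $\mu_y$ and $b_{ye}$.

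We call $C$ *identifiable* if it is the only admissible subspace of dimension $d_c$. The algorithms of Wang et al. likewise take this dimension as given.

### 3.3 Limits of Invariance

Features whose class-conditional distributions agree across environments satisfy both moment matching and the invariance constraint of IRM. This property is too weak to single out $\mathcal V$.

**Proposition 1 (Distribution Matching).** *Let $E\ge2$ and $d_s>(E-1)(d_c+k)$. Fix $R$, $\mu_y$, $\sigma_c>0$ and $\sigma_e\ge0$. For almost all $(W_e,b_{ye})$, there is a continuum of $d_c$-dimensional subspaces of linear features whose class-conditional distributions do not depend on $e$. If all $\sigma_e=0$, each is the invariant-feature subspace of a noise-free model with the same distributions.*

The proof is in Appendix A.1.

## 4. Invariant-Feature Subspace Recovery by Reflections

### 4.1 ISR-Reflect

> **Algorithm 1: ISR-Reflect**
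>
> **Input:** Data of all training environments, and $d_c$.
>
> **I.** Compute $K_e$ and $D$. Set $t_e=\lambda_{\min}(K_e)\lambda_{\max}(K_e)$.
>
> **II.** Form $F_e=K_e+t_eK_e^{-1}-2I$ and $G_e=K_e-t_eK_e^{-1}$.
>
> **III.** Find the symmetric solution $J_0$ of (3) with least Frobenius norm.
>
> **IV.** Let $C_-=\ker(J_0-I)$ and $C_+=\ker(J_0+I)^\perp$. If either has dimension $d_c$, fit a predictor on the projection of $\Sigma_1^{-1/2}x$ onto it. Otherwise report both.

**I. Read Off the Noise Ratio.** The ratio $t_e$ is a latent parameter, but it equals the product of the extreme eigenvalues of $K_e$.

**II. Linearize.** By (2), $K_e$ compresses to the identity on $C$, and $t_eK_e^{-1}$ compresses to the identity on $C^\perp$. Each condition alone is quadratic in the projector onto $C$. Together they are linear.

**Lemma 2.** *We have $t_e=\lambda_{\min}(K_e)\lambda_{\max}(K_e)$. A subspace is admissible if and only if its reflection $J'$ satisfies*

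$$
[F_e,J']=0,\qquad \{G_e,J'\}+2F_e=0\quad(e=2,\dots,E),\qquad (I+J')D=0. \tag{3}
$$

**III. Drop the Constraint $J'^2=I$.** The minimum-norm solution of (3) need not be a reflection. We show that it is always the midpoint of two admissible reflections.

**IV. Fit a Predictor.** Once $C$ is found, the retained features are an invertible linear image of $z_c$. Logistic regression on them gives the optimal invariant classifier.

**Global Convergence.** The subspace computation uses only eigendecompositions and a least-squares problem in $d(d+1)/2$ unknowns.

**Optimality on Every Instance.** The next theorem has no genericity assumption. Its first part does not use $d_c$.

**Theorem 3 (ISR-Reflect).** *Let $E\ge2$, with infinite data in each environment. For every model (1):*

1. *$C_-$ is the intersection of all admissible subspaces, and $C_+$ is their sum.*
2. *$C$ is identifiable if and only if $C_-$ or $C_+$ has dimension $d_c$. In that case, the one of dimension $d_c$ equals $C$.*

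The proof is in Appendix A.4. In particular, if the mean differences span $C^\perp$, then $C_+=C$. This is the situation in which the first-moment ISR algorithms succeed.

### 4.2 Two Environments

Let $E=2$ and drop the index $e$.

**Geometric Interpretation.** A simple singular value $\nu>0$ of $N$ gives a plane on which

$$
K=\begin{pmatrix}1&\nu\\ \nu&\nu^2+t\end{pmatrix}.
$$

The plane can be recognized from the data, because its two eigenvalues have product $t$. It contains exactly two lines along which the variance is the same in both environments. One is invariant and the other is not, and covariances cannot distinguish them. The mean difference can: it is orthogonal to the invariant line and, unless it vanishes in this plane, not to the other.

**Environment Complexity.** For $\nu\ge0$, let $S_\nu=\ker(NN^\top-\nu^2I)$. Call $S_\nu$ *covered* if the projections of $u_1,\dots,u_k$ onto it span it.

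**Theorem 4 (Two Environments).** *For $E=2$, the subspace $C$ is identifiable if and only if both conditions hold:*

1. *$S_\nu$ is covered for every $\nu>0$.*
2. *Either $t\ne1$, or $\ker N=0$, or $S_0$ is covered.*

When $N=0$, the second condition says that either the variances differ or the mean differences span the spurious space. These are the cases handled by ISR-Cov and ISR-Multiclass. When $N\neq0$, classes are needed to resolve repeated singular values, and one class is generically enough.

**Corollary 5.** *Fix any $d_c,d_s,k$, $R$, $\mu_y$ and positive noise levels, equal or not.*

1. *For almost all $(W_e,b_{ye})$, ISR-Reflect recovers $C$ from two environments. One environment never suffices.*
2. *Suppose the means are ignored, so that $D$ is set to zero. For almost all $(W_e)$, two environments leave exactly $2^{\min(d_c,d_s)}$ admissible subspaces of dimension $d_c$, and three environments leave only $C$.*

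The proofs are in Appendix A.5.

### 4.3 Finite Samples

Suppose there are $n$ samples for each pair $(y,e)$. Let $r(J')$ be the residual of (3):

$$
r(J')^2=\sum_{e\ge2}\Big(\|[F_e,J']\|_F^2+\|\{G_e,J'\}+2F_e\|_F^2\Big)+\|(I+J')D\|_F^2 .
$$

Define $\hat r$ in the same way from the sample means and pooled within-class sample covariances.

> **Algorithm 2: ISR-SDP**
>
> **I.** Find a symmetric $\hat J$ minimizing $\hat r$ subject to $-I\preceq\hat J\preceq I$.
>
> **II.** Let $\hat C$ be the span of its eigenvectors with positive eigenvalue. Return $\hat{\mathcal V}=\hat\Sigma_1^{-1/2}\hat C$.

This is a convex program, and it does not use $d_c$.

**Instance Complexity.** Let $\operatorname{dist}(\mathcal V',\mathcal V)$ be the operator-norm distance between the projectors onto $\Sigma_1^{1/2}\mathcal V'$ and $\Sigma_1^{1/2}\mathcal V$. Call a model (1), of any latent dimensions, a *$\rho$-alternative* if it agrees with the truth in environment 1 and $\operatorname{dist}(\mathcal V',\mathcal V)\ge\rho$. Define

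$$
\Gamma(\rho)=\inf_{\rho\text{-alternatives }p'}\ \sum_{y,e}\mathrm{KL}(p_{ye}\,\|\,p'_{ye}),
$$

where $p_{ye}$ is the true distribution of $x$ given $(y,e)$. Let $\kappa\ge1$ bound all $\|K_e\|$ and $\|\delta_{ye}\|$.

**Theorem 6 (ISR-SDP).** *Let $0<\rho\le1$, $0<\alpha<1/2$ and $\ell=d+\log(kE/\alpha)$.*

1. *Any estimator with error below $\rho/12$, with probability at least $3/4$, under the truth and under every $(\rho/6)$-alternative needs $n\ge 1/(2\Gamma(\rho/6))$.*
2. *ISR-SDP has error at most $\rho$ with probability at least $1-\alpha$ once*
$$
n\ \ge\ \frac{c\,\kappa^2kE\,d^2(d+k)\,\ell}{\rho^6}\,\max\Big\{1,\frac1{\Gamma(\rho/6)}\Big\}.
$$
3. *Let $E=2$ and $t\ne1$, and let $N$ have full rank and simple singular values. Let $\gamma$ be the minimum of $1$, $|t-1|$ and the gaps between distinct elements of $\{0\}\cup\{\nu^2\}$, where $\nu$ ranges over these singular values. Let $\beta$ be the minimum of $1$ and the Frobenius norms of the projections of $[u_1,\dots,u_k]$ onto the corresponding $S_\nu$. If $\beta>0$, then with probability at least $1-\alpha$,*
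$$
\operatorname{dist}(\hat{\mathcal V},\mathcal V)\le\frac{c\,\kappa^2}{\beta\gamma}\sqrt{\frac{k(d+k)\ell}{n}} .
$$

The proof is in Appendix A.6. Parts 1 and 2 involve the same quantity $\Gamma$ and require no eigenvalue gap. They compare ISR-SDP with estimators that are also not told $d_c$. When all noise levels coincide, some instances are identifiable only given $d_c$. Theorem 3 covers those instances, but Theorem 6 does not.

## 5. A Worked Example

We report no experiments, but the following instance can be checked by hand. Take $d_c=d_s=2$, $k=1$, $t=1$, $N=\operatorname{diag}(3/2,\,8/3)$ and $u=(1,1)$. Write a feature as $(a_1,a_2,h_1,h_2)$, so that $C=\{h=0\}$.

**Existing Algorithms.** The eigenvalues of $K$ are $4,\frac14,9,\frac19$. Thus $K-I$ is invertible and ISR-Cov has no kernel to return. The mean difference removes only one of the two spurious directions.

**Distribution Matching.** Equal means force $h_2=-h_1$. The difference of variances is then

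$$
h_1\Big(3a_1-\tfrac{16}{3}a_2+\tfrac{337}{36}h_1\Big).
$$

So two different planes of features have identical distributions in both environments.

**ISR-Reflect.** The eigenvalues pair as $(4,\frac14)$ and $(9,\frac19)$. The candidate lines are $(1,0)$ and $(3,-4)$ in the $(a_1,h_1)$ plane, and $(1,0)$ and $(4,-3)$ in the $(a_2,h_2)$ plane. Only $(1,0)$ is orthogonal to the mean difference in each plane, so $C$ is recovered.

## 6. Conclusion

Two environments identify the invariant features even when these drive the spurious ones, provided the spurious noise keeps its shape across environments. Under this assumption, least squares finds every feature whose invariance the data can certify, and a convex program is polynomially close to the best estimator on each instance. The noise cannot be dropped, by Proposition 1. Our finite-sample bounds deteriorate through $\kappa$ as the noise vanishes, and we have not optimized their polynomial factors.

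## Appendix A. Proofs

Throughout, $J$ is the reflection of the true subspace $C$. Subscripts $c$ and $s$ denote blocks relative to a subspace and its orthogonal complement.

### A.1 Proof of Proposition 1

Put $\Delta_e=W_e-W_1$ and $\tilde z=z_e-W_1z_c$. For $Q\in\mathbb R^{d_c\times d_s}$, consider the features $\phi_Q=z_c+Q\tilde z$. Distinct $Q$ give distinct subspaces. Given $(y,e)$, the vector $\phi_Q$ is Gaussian with mean $\mu_y+Q(\Delta_e\mu_y+b_{ye})$ and covariance

$$
\sigma_c^2(I+Q\Delta_e)(I+Q\Delta_e)^\top+\sigma_e^2QQ^\top .
$$

Let $\Psi(Q)$ list the differences of these moments between each $e\ge2$ and environment 1, with the covariance differences regarded as symmetric matrices. Then $\Psi(0)=0$, and the derivative at zero is

$$
Q\mapsto\Big(\sigma_c^2(Q\Delta_e+\Delta_e^\top Q^\top),\ \ Q(\Delta_e\mu_y+b_{ye}-b_{y1})\Big)_{e\ge2,\ y}.
$$

Here $Q$ is applied to $(E-1)(d_c+k)<d_s$ vectors, which are linearly independent for almost all parameters. The derivative is therefore surjective and has a nonzero kernel. By the implicit function theorem, $\Psi^{-1}(0)$ is a manifold of positive dimension near zero.

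Now let all $\sigma_e=0$ and $\Psi(Q)=0$. Then $\phi_Q$ has covariance $\sigma_c^2I$ in every environment, so $I+Q\Delta_e$ is invertible. Given $(y,e)$, the vector $\tilde z$ is thus an affine function of $\phi_Q$ with slope $\Delta_e(I+Q\Delta_e)^{-1}$. Since $x$ is a fixed invertible linear image of $(\phi_Q,\tilde z)$, this is a noise-free model with invariant features $\phi_Q$. ∎

### A.2 Proof of Lemma 2

Fix $e$ and drop the index. By the singular value decomposition of $N$, the matrix (2) is an orthogonal direct sum of the identity on $\ker N$, the scalar $t$ on $\ker N^\top$, and the $2\times2$ blocks of Section 4.2.

The characteristic polynomial of such a block is $\lambda^2-(1+t+\nu^2)\lambda+t$. It is negative at both $1$ and $t$. Its roots therefore lie on either side of $1$ and $t$, have product $t$, and move apart as $\nu$ grows. If $N\ne0$, the extreme eigenvalues of $K$ come from the largest $\nu$. If $N=0$, they are $1$ and $t$. In both cases their product is $t$.

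The same argument gives $t'=t$ for any admissible $C'$ with $0<\dim C'<d$. If $C'=0$, then $K=t'I$, and (2) forces $t'=t=1$. If $C'=\mathbb R^d$, then $t'$ plays no role. So we may always take $t'=t$.

Block inversion of (2) gives

$$
F=\begin{pmatrix}F_c&0\\0&F_s\end{pmatrix},\qquad G=\begin{pmatrix}-F_c&2N^\top\\2N&F_s\end{pmatrix}, \tag{4}
$$

where $F_c=(t-1)I+N^\top N$ and $F_s=(t-1)I+NN^\top$. The same formulas hold relative to any admissible subspace, so its reflection satisfies (3).

Conversely, relative to an arbitrary subspace with reflection $J'$, the diagonal blocks of $\{G,J'\}+2F$ are

$$
4(K-I)_{cc}\qquad\text{and}\qquad 4(tK^{-1}-I)_{ss}. \tag{5}
$$

If they vanish, then $K_{cc}=I$, and the Schur complement $K_{ss}-K_{sc}K_{cs}=((K^{-1})_{ss})^{-1}$ equals $tI$. Also, $(I+J')D=0$ says that $D_c=0$. These statements are exactly (2). ∎

### A.3 Two Seminorms

For a $d\times d$ matrix $Z$ and a sign $a\in\{+,-\}$, define

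$$
|Z|_a^2=\sum_{e\ge2}\Big(\|[F_e,Z]\|_F^2+\|G_eZ-aZG_e\|_F^2\Big)+\|ZD\|_F^2 .
$$

Since $J$ solves (3), we have $r(J+X)=|X|_-$.

**Lemma 7.**

(a) *For signs $a,b$, we have $|YZ|_{ab}\le\|Z\|\,|Y|_a+\|Y\|\,|Z|_b$.*

(b) *If $Z$ is symmetric and $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$, then $|\varphi(Z)|_+\le L|Z|_+$. If $\varphi$ is also odd, then $|\varphi(Z)|_-\le L|Z|_-$.*

(c) *If $J'$ is a reflection solving (3), then $|\{J',X\}|_+\le4|X|_-$.*

*Proof.* (a) Apply the triangle inequality to the identities

$$
[F,YZ]=[F,Y]Z+Y[F,Z],\qquad GYZ-ab\,YZG=(GY-aYG)Z+aY(GZ-bZG),
$$

together with $YZD=Y(ZD)$.

(b) Work in an eigenbasis of $Z$, with eigenvalues $z_i$. The entries of $[F,\varphi(Z)]$ are $F_{ij}(\varphi(z_j)-\varphi(z_i))$, and likewise for $[G,\varphi(Z)]$. For odd $\varphi$, the entries of $\{G,\varphi(Z)\}$ are $G_{ij}(\varphi(z_j)-\varphi(-z_i))$. Row $i$ of $\varphi(Z)D$ is $\varphi(z_i)$ times row $i$ of $D$. Compare entry by entry with the same expressions for $Z$.

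(c) By (3),

$$
[F,\{J',X\}]=\{J',[F,X]\},\qquad [G,\{J',X\}]=-2[F,X]-[J',\{G,X\}],
$$

and $\{J',X\}D=(J'-I)XD$. Summing squares gives $|\{J',X\}|_+^2\le12|X|_-^2$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal X$ be the space of symmetric $X$ with $|X|_-=0$. The symmetric solutions of (3) form the affine space $J_0+\mathcal X$, and $J_0\perp\mathcal X$.

Let $J'=J_0+X$ be any admissible reflection, and put

$$
Z=\{J_0,X\}=\{J',X\}-2X^2 .
$$

Lemma 7(a) and (c) give $|Z|_+=0$. By Lemma 7(a) again, $\{X,Z\}\in\mathcal X$. Therefore

$$
0=\operatorname{tr}\big(J_0\{X,Z\}\big)=\operatorname{tr}\big(\{J_0,X\}Z\big)=\|Z\|_F^2 .
$$

So $J_0$ and $X$ anticommute, and

$$
J_0^2+X^2=I. \tag{6}
$$

**Part 1.** If $J_0v=\pm v$, then (6) gives $Xv=0$, so $J'v=\pm v$. Thus every admissible subspace lies between $C_-$ and $C_+$.

Moreover, $J_0-X$ solves (3) and squares to $I$. By Lemma 2 it is also an admissible reflection. A vector fixed by both $J_0+X$ and $J_0-X$ is fixed by $J_0$, and a vector negated by both is negated by $J_0$. Hence these two admissible subspaces already have intersection $C_-$ and sum $C_+$.

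**Part 2.** If $C_-$ or $C_+$ has dimension $d_c$, Part 1 shows that it equals every admissible subspace of that dimension. Conversely, suppose $C$ is identifiable.

If some $t_e\ne1$, then $\det K_e=t_e^{\,d-\dim C'}$ for every admissible $C'$. All admissible subspaces then have dimension $d_c$, so $C_-=C_+=C$.

Now let all $t_e=1$, so that $F_e=(K_e^{1/2}-K_e^{-1/2})^2\succeq0$. Put

$$
\mathcal Z=\ker D^\top\cap\bigcap_e\ker F_e .
$$

Every admissible reflection commutes with the $F_e$ and satisfies $D^\top J'=-D^\top$, so it preserves $\mathcal Z$. The maps $F_e$, $G_e$ and $D^\top$ all vanish on $\mathcal Z$, so (3) places no condition on the restriction to $\mathcal Z$. The admissible subspaces are therefore the sums $C_0\oplus C_1$, where $C_0\subseteq\mathcal Z$ is arbitrary and $C_1$ ranges over the admissible subspaces contained in $\mathcal Z^\perp$.

All such $C_1$ have the same dimension. Otherwise there is a unit vector $v\in C_1\cap(C_1')^\perp$ for two of them. By (5), $v^\top K_ev=v^\top K_e^{-1}v=1$, so $F_ev=0$. Also $D^\top v=0$. Thus $v\in\mathcal Z\cap\mathcal Z^\perp$, which is impossible.

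Identifiability now forces $C_1$ to be unique and the component $C_0$ of $C$ to be $0$ or $\mathcal Z$. In the first case $C=C_-$, and in the second $C=C_+$. ∎

### A.5 Proofs of Theorem 4 and Corollary 5

**Theorem 4.** By (4), the eigenspaces of $F$ are

$$
\mathcal H_\nu=\ker(N^\top N-\nu^2I)\oplus S_\nu,
$$

with eigenvalues $f=t-1+\nu^2$. Both $G$ and every solution of (3) preserve them. So (3) splits into one system on each $\mathcal H_\nu$, with $D$ replaced by its projection.

*Case $\nu>0$.* Identify both summands of $\mathcal H_\nu$ with $\mathbb R^m$ using singular vectors. Then

$$
G=\begin{pmatrix}-f&2\nu\\2\nu&f\end{pmatrix}\otimes I_m .
$$

Diagonalize the $2\times2$ factor, so that $G=\operatorname{diag}(gI,-gI)$ with $g=\sqrt{f^2+4\nu^2}$. The equation $\{G,J'\}=-2fI$ fixes the diagonal blocks of $J'$ and leaves the off-diagonal block free. Imposing $J'^2=I$ gives exactly the matrices

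$$
J_Q=\frac1g\begin{pmatrix}-fI&2\nu Q\\2\nu Q^\top&fI\end{pmatrix},\qquad Q\in O(m). \tag{7}
$$

All have trace zero. We choose the signs of the eigenvectors so that the true reflection is $J_I$.

A vector $u\in S_\nu$ has new coordinates $(\omega_1u,\omega_2u)$. Here $\omega_1\omega_2\ne0$, because $(0,1)$ is not an eigenvector of the $2\times2$ factor. Thus $J_Q$ and $J_I$ agree on this vector if and only if $Qu=u$. The admissible restrictions therefore correspond to the $Q\in O(m)$ that fix the projections of $u_1,\dots,u_k$. There is just one exactly when $S_\nu$ is covered.

*Case $\nu=0$.* On $\mathcal H_0$ we have $F=(t-1)I$ and $G=-(t-1)J$.

If $t\ne1$, then (3) gives $\{J,J'\}=2I$. So $(J-J')^2=0$ and $J'=J$.

If $t=1$, every subspace of $\mathcal H_0$ orthogonal to the projected mean differences is allowed. The blocks (7) have trace zero, so total dimension $d_c$ requires this subspace to have dimension $\dim\ker N$. It is unique exactly when $\ker N=0$ or $S_0$ is covered. ∎

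**Corollary 5.** For almost all parameters, $N$ has full rank and simple singular values, and $u_1$ has a nonzero projection onto each corresponding $S_\nu$. Full rank gives $\ker N=0$ or $S_0=0$. So Theorems 4 and 3 apply. With one environment, every subspace is admissible.

If $D=0$, each of the $\min(d_c,d_s)$ planes allows both $Q=1$ and $Q=-1$, while the restriction to $\mathcal H_0$ is forced by the dimension. This gives the stated count.

On a plane where $Q=-1$, formula (7) shows that $\frac12\{J,J'\}$ is the scalar

$$
\chi_t(\nu)=1-\frac{8\nu^2}{(t-1+\nu^2)^2+4\nu^2}<1 .
$$

On all other blocks it is $1$. Suppose $J'\ne J$ is admissible for three environments and its subspace has dimension $d_c$. Applying this observation to the pairs $(1,2)$ and $(1,3)$ gives $\chi_{t_2}(\nu)=\chi_{t_3}(\nu')$ for some singular values $\nu$ of $N_2$ and $\nu'$ of $N_3$. Each $\chi_t$ is a nonconstant rational function, so for each $N_2$ this holds only on a null set of $N_3$. ∎

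### A.6 Proof of Theorem 6

The main step turns an inaccurate solution of the convex program into a competing model.

**Lemma 8 (Rounding).** *Let $\hat J$ be symmetric, with $\|\hat J\|\le1$ and $\theta=\|\hat J-J\|>0$. There is a reflection $J'$ such that*

$$
\|J'-J\|\ge\frac{\theta}{\sqrt2},\qquad r(J')\le\frac{432\,d}{\theta^3}\,r(\hat J).
$$

*Proof.* Put $X=\hat J-J$, $H=-\{J,X\}$ and $h=\|H\|$. From $\hat J^2\preceq I$ we get $H\succeq X^2$, and hence $\theta^2\le h\le2\theta$. Since $J^2=I$, the matrix $H$ commutes with $J$.

One eigenvalue of $H$ equals $h$. So $[h/2,h]$ contains an open interval of length $h/(2d)$ free of eigenvalues. Let $\Pi\ne0$ be the spectral projector of $H$ onto the eigenvalues above this interval. It commutes with $J$. It is a $(2d/h)$-Lipschitz function of $H$ that vanishes at zero, so Lemma 7(b) and (c) give

$$
|\Pi|_+\le\frac{8d}{h}|X|_- .
$$

Let $X_1=\Pi X\Pi$. By Lemma 7(a) and $h\le2\theta$,

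$$
|X_1|_-\le|X|_-+2\theta|\Pi|_+\le\frac{18d\theta}{h}|X|_- .
$$

We have $\{J,X_1\}=-H\Pi$. If $v$ is a unit eigenvector of $X_1$ in the range of $\Pi$, with eigenvalue $\lambda$, then

$$
2\lambda\,v^\top Jv=-v^\top Hv\le-h/2. \tag{8}
$$

So $|\lambda|\ge h/4$. Consequently $U=\operatorname{sign}(X_1)$ satisfies $U^2=\Pi$ and is an odd $(4/h)$-Lipschitz function of $X_1$. Thus

$$
|U|_-\le\frac{72d\theta}{h^2}|X|_-\le\frac{72d}{\theta^3}\,r(\hat J).
$$

Define $J'=J(I-\Pi)-UJU$. This matrix is symmetric and $J'^2=I$. Since $J'-J=-\{J,U\}U$, Lemma 7(a) and (c) give $r(J')\le6|U|_-$.

Finally, take $v$ as in (8). Then $\lambda^2=(v^\top Xv)^2\le v^\top X^2v\le v^\top Hv$. Since $Uv=\pm v$,

$$
|v^\top(J-J')v|=2|v^\top Jv|=\frac{v^\top Hv}{|\lambda|}\ge\sqrt{v^\top Hv}\ge\sqrt{h/2}\ge\frac{\theta}{\sqrt2}.\qquad∎
$$

**Lemma 9.** *Let $J'$ be the reflection of $C'$, with $r(J')\le1$. There is a model $p'$ with subspace $\Sigma_1^{-1/2}C'$ that agrees with the truth in environment 1 and satisfies*

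$$
\sum_{y,e}\mathrm{KL}(p_{ye}\|p'_{ye})\le k\,r(J')^2 .
$$

*Proof.* Split the whitened input into $(x_c,x_s)$ relative to $C'$. Under $p'_{ye}$, give $x_c$ its true class-$y$ distribution in environment 1. Given $x_c$, let $x_s$ be Gaussian with its true conditional mean in environment $e$ and with covariance $t_eI$, where $t_1=1$. This is a model (1), and it agrees with the truth for $e=1$.

For $e\ge2$, the true conditional covariance is $t_eM_e^{-1}$, where $M_e=(t_eK_e^{-1})_{ss}$. With $\psi(\lambda)=\lambda-1-\log\lambda$, the chain rule gives

$$
2\,\mathrm{KL}(p_{ye}\|p'_{ye})=\|(\delta_{ye})_c\|^2+\operatorname{tr}\psi((K_e)_{cc})+\operatorname{tr}\psi(M_e^{-1}).
$$

By (5),

$$
16\sum_{e\ge2}\big(\|(K_e)_{cc}-I\|_F^2+\|M_e-I\|_F^2\big)+4\|D_c\|_F^2\le r(J')^2\le1 .
$$

So all eigenvalues of $(K_e)_{cc}$ and $M_e$ are within $1/4$ of $1$. On that range, both $\psi(\lambda)$ and $\psi(1/\lambda)$ are at most $(\lambda-1)^2/\lambda\le\frac43(\lambda-1)^2$. Summing over $y$ and $e$ proves the claim. ∎

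**Part 1.** The estimator distinguishes the truth from each $(\rho/6)$-alternative, so the two sample distributions have total variation distance at least $1/2$. Pinsker's inequality gives $n\sum_{y,e}\mathrm{KL}(p_{ye}\|p'_{ye})\ge1/2$. Take the infimum over alternatives.

**Sampling Error.** An invertible linear change of the inputs conjugates the empirical program by an orthogonal matrix. We may therefore assume $\Sigma_1=I$.

Put $\varepsilon=c\sqrt{\ell/n}$, and suppose it is below a small absolute constant. By Gaussian mean and covariance concentration (Vershynin, 2018, Sections 3.1 and 4.6) and a union bound, with probability at least $1-\alpha$,

$$
\|\Sigma_e^{-1/2}\hat\Sigma_e\Sigma_e^{-1/2}-I\|\le\varepsilon,\qquad \|\Sigma_e^{-1/2}(\hat{\bar x}_{ye}-\bar x_{ye})\|\le\varepsilon\qquad\text{for all }y,e.
$$

On this event,

$$
\|\hat K_e-K_e\|\le c\varepsilon\|K_e\|,\qquad \|\hat K_e^{-1}-K_e^{-1}\|\le c\varepsilon\|K_e^{-1}\| .
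$$

Since $t_e=\|K_e\|/\|K_e^{-1}\|$, we get $|\hat t_e/t_e-1|\le c\varepsilon$. Also $t_e\|K_e^{-1}\|\le\kappa$. Hence each $F_e$, $G_e$ and $\delta_{ye}$ is estimated within $c\kappa\varepsilon$ in norm.

It follows that $|\hat r-r|\le c\kappa\varepsilon\sqrt{E(d+k)}$ on the whole feasible set. The true $J$ is feasible and $r(J)=0$, so

$$
r(\hat J)\le\zeta:=c\kappa\sqrt{E(d+k)\ell/n}. \tag{9}
$$

Solving the program to additive accuracy $\zeta$ changes only the constant.

Let $\theta=\|\hat J-J\|$, and let $P,\hat P$ be the projectors onto $C,\hat C$. If $\theta<1$, these have equal rank by Weyl's inequality. Moreover,

$$
(I-P)(\hat J-J)\hat P=(I-P)\hat P(\hat J+I),
$$

and $\hat J+I\succeq I$ on $\hat C$. This gives $\|P-\hat P\|\le\theta$. Applying $\hat\Sigma_1^{-1/2}$ moves the subspace by at most $c\varepsilon$, so

$$
\operatorname{dist}(\hat{\mathcal V},\mathcal V)\le\theta+c\varepsilon. \tag{10}
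$$

**Part 2.** Suppose $\theta>\rho/2$. Lemma 8 gives a reflection $J'$ whose subspace is at distance $\frac12\|J'-J\|\ge\rho/6$ from $C$, with $r(J')\le c\,d\zeta/\rho^3$.

The assumed sample size makes $k\,r(J')^2<\min\{1,\Gamma(\rho/6)\}$. Lemma 9 then gives a $(\rho/6)$-alternative with divergence below $\Gamma(\rho/6)$, a contradiction. So $\theta\le\rho/2$. The sample size also makes $c\varepsilon\le\rho/2$, and (10) finishes the proof.

**Part 3.** Let $X=\hat J-J$. On each plane $\mathcal H_\nu$ with $\nu>0$, let $T_\nu$ be the reflection exchanging the two eigenvectors of $G$. Decompose $X$ orthogonally as $X_0+X_1$, where $X_0=\sum_\nu x_\nu T_\nu$.

The maps $[F,\cdot]$ and $\{G,\cdot\}$ respect the block decomposition given by the $\mathcal H_\nu$, and they annihilate $X_0$. They act on the parts of $X_1$ as follows:

- Between different spaces $\mathcal H_\nu$, the first map multiplies entries by at least $\gamma$ in absolute value.
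- Within a plane, the second multiplies the remaining entries by $2g\ge4\nu\ge\gamma$ in absolute value.
- On $\mathcal H_0$, the matrix $G$ is the scalar $\pm(t-1)$, because $N$ has full rank. The second map multiplies entries by $2|t-1|\ge\gamma$ in absolute value.

Hence $\|X_1\|_F\le|X|_-/\gamma$. Next,

$$
\beta\|X_0\|\le\|X_0D\|_F\le|X|_-+\|X_1\|_F\|D\|,\qquad \|D\|\le\kappa\sqrt k .
$$

Together these give $\theta\le3\kappa\sqrt k\,r(\hat J)/(\beta\gamma)$. Now apply (9) and (10). Their smallness conditions hold whenever the claimed bound is below $1$, and otherwise the claim is trivial. ∎
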